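# A Short Proof of the Regret Bound for Direct-Cauchy-UCB

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct-Cauchy-UCB [Anonymous, 2026] is a linear contextual bandit policy for Cauchy noise that keeps one projected-gradient iterate per arm. Its main guarantee is a high-probability location regret of $\widetilde{\mathcal O}(K\log T+\sqrt{KT\log(KT/\delta)})$. We give a short proof of this guarantee for the same policy, under the same assumptions and with the same explicit constants. Multiplied by its shifted pull count, an arm's estimation error moves like a walk with bounded steps and no outward drift. The step size disappears under this rescaling, so there is no error recursion to solve. One chord inequality for the hyperbolic cosine controls the walk, and the only tail inequality needed is Markov's. The argument also validates a confidence radius half as large, and it covers the sign-score and perturbed-noise variants in a few lines each.

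## 1 Introduction

Consider a linear contextual bandit with $K$ arms, played for $T$ rounds. In round $t$ the learner sees contexts $y_{1,t},\dots,y_{K,t}\in\mathbb R^d$, pulls an arm $k_t$, and receives

$$r_t=y_{k_t,t}^\top\theta_{k_t}+\xi_t. \tag{1}$$

The parameters $\theta_k$ are unknown. Given the past and the current contexts, $\xi_t$ has the law $\mathrm{Cauchy}(0,\gamma_\star)$. Rewards therefore have no mean, and performance is measured by the *location regret*

$$R_{\rm loc}(T)=\sum_{t=1}^T\Big(\max_{k}\,y_{k,t}^\top\theta_k-y_{k_t,t}^\top\theta_{k_t}\Big). \tag{2}$$

Theorem 1 of Anonymous [2026], henceforth *the source*, bounds this regret for an optimistic policy driven by projected gradient steps. Nearly all of the work goes into a tail bound for the error $e_\tau$ of an arm after $\tau$ pulls.

Our proof of that tail bound rests on one identity. With gradient $g$ and step size $1/(\kappa(m+1))$,

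$$(m+1)\Big(e-\frac{g}{\kappa(m+1)}\Big)=m\,e+\Big(e-\frac g\kappa\Big). \tag{3}$$

Before projection, the rescaled error $me$ thus moves by the step $e-g/\kappa$, which contains no factor depending on $m$. This step is bounded. The drift condition $\mathbb E\langle e,g\rangle\ge\kappa\|e\|^2$ says exactly that, on average, it does not point outward. Such a walk can be bounded in the same way as a sum of coin tosses.

This note provides the following.

- **A short proof at full strength.** We recover the explicit regret bound of the source, its Eq. (17), for its own schedules (Theorem 1). We invoke no lemma of the source and no martingale concentration theorem.
- **A smaller radius.** The one-arm bound (Proposition 1) validates a radius at most half that of the source, which halves the regret bound.
- **Other noise models.** The same proposition gives the source's regret bounds for the sign score and for bounded deviations from Cauchy noise (Corollaries 1 and 2).

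### 1.1 Related work

The usual route to tail bounds for stochastic gradient iterates expands the squared error and splits the gradient into its mean and a martingale difference. The result is a recursion with time-varying coefficients, whose noise term scales with the error being bounded. Proofs differ in how they resolve this circularity. Rakhlin et al. [2012] unroll the recursion and combine a Freedman-type inequality with an induction. The source adds a smoothing term, linearizes a square root, sums the remainders, and applies the Azuma–Hoeffding inequality. Pham et al. [2025] and Aolaritei et al. [2026] obtain bounds over an infinite horizon by stitching. For unprojected contractive iterations, Chandak [2026] gives an elementary treatment through auxiliary iterates and an averaged noise sequence.

The shortest earlier arguments we know turn the squared-error recursion into a recursion for moment generating functions [Harvey et al., 2019, Theorem 4.1; Chen et al., 2025, Lemmas 1–3]. They use a sub-Gaussian estimate for the centered noise, and an exponential parameter that changes from step to step and must remain in an admissible range. Their stated conclusions also forget the initial error too slowly to validate the source's radius (Remark 1). The proof below needs no centering and no squared-error recursion. Its exponential parameter is fixed and unrestricted.

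The ingredients are classical. The absence of outward drift is the approachability condition of Blackwell [1956], where distances are also rescaled by the step count. The hyperbolic cosine of a norm is the potential that Pinelis [1994] uses for vector martingales; related dimension-free bounds are due to Kallenberg and Sztencel [1991] and Hayes [2005]. Lemma 2 is a one-sided Euclidean form of Pinelis's one-step estimate, proved by the chord argument of Hoeffding [1963]. Perchet [2013] surveys high-probability bounds in approachability. Bounding the error a priori by drift and Cauchy–Schwarz appears in Rakhlin et al. [2012].

Lemma 1 is the source's drift identity, an instance of the Poisson formula for the half-plane. We compute it from one residue instead of principal-value Fourier transforms. The passage from confidence bounds to regret is the standard optimism argument [Auer et al., 2002; Abbasi-Yadkori et al., 2011], as in the source. Our contribution is to notice that (3) puts the update in Blackwell's form, so that these tools give the whole theorem directly.

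**Paper organization.** Sections 2 and 3 recall the model and the policy. Section 4 states the results, and Section 5 discusses their scope. Appendix A contains the complete proof of Theorem 1, and Appendix B proves the corollaries.

## 2 Problem Setting

All norms are Euclidean. The parameters lie in $\mathcal X=\{x:\|x\|\le S\}$, and the contexts satisfy $\|y_{k,t}\|\le L$.

Write $x_{k,\tau}$, $\xi_{k,\tau}$ and $r_{k,\tau}$ for the context, noise and reward at the $\tau$-th pull of arm $k$. Let $\mathcal F_{k,\tau}$ be generated by the contexts and rewards of the first $\tau$ pulls of that arm. As in the source, these streams are indexed by all local times, and a run consumes an initial segment of each. Remark 2 treats streams that end at the last actual pull.

The arm, its context and its earlier samples are fixed before the noise of a round is drawn. In local time the noise model therefore reads

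$$\xi_{k,\tau+1}\mid \mathcal F_{k,\tau},\,x_{k,\tau+1}\ \sim\ \mathrm{Cauchy}(0,\gamma_\star). \tag{4}$$

The remaining hypothesis is Assumption 1 of the source.

**Assumption 1 (Directional excitation).** *For some $\mu>0$, all $k$ and $\tau$, and all $\mathcal F_{k,\tau}$-measurable $v\in\mathbb R^d$,*

$$\mathbb E\big[(x_{k,\tau+1}^\top v)^2\mid\mathcal F_{k,\tau}\big]\ge\mu\|v\|^2 .$$

## 3 The Direct Cauchy Policy

Fix a score scale $\bar\gamma>0$, an offset $\tau_0\ge1$ and a failure level $\delta\in(0,1)$. The Cauchy score is $\varphi(u)=2u/(\bar\gamma^2+u^2)$, and $|\varphi|\le1/\bar\gamma$ by the AM–GM inequality. Set

$$B=2LS,\qquad \Gamma=\gamma_\star+\bar\gamma,\qquad G=\frac L{\bar\gamma},\qquad \kappa=\frac{2\mu}{B^2+\Gamma^2},\qquad \Lambda=\log\frac{2KT}\delta .$$

The step sizes and confidence radii are

$$\eta_\tau=\frac1{\kappa(\tau+\tau_0+1)},\qquad \beta_\tau=\frac{A}{\tau+\tau_0}+\frac{C}{\sqrt{\tau+\tau_0}}. \tag{5}$$

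**Algorithm 1 (Direct-Cauchy-UCB).** Start from $z_{k,0}=0$ for every arm. In round $t$, let $n_k$ be the number of earlier pulls of arm $k$.

1. Pull an arm that maximizes $\mathrm{UCB}_{k,t}=y_{k,t}^\top z_{k,n_k}+\beta_{n_k}\|y_{k,t}\|$.
2. For the pulled arm $k$, with $\tau=n_k$ and $\Pi_{\mathcal X}$ the projection onto $\mathcal X$, set

$$g_{k,\tau+1}=\varphi\big(x_{k,\tau+1}^\top z_{k,\tau}-r_{k,\tau+1}\big)\,x_{k,\tau+1},\qquad z_{k,\tau+1}=\Pi_{\mathcal X}\big(z_{k,\tau}-\eta_\tau g_{k,\tau+1}\big). \tag{6}$$

With $\ell=2L^2/\Gamma^2$, the source's choice of constants is

$$\tau_0=\Big\lceil\max\Big\{1,\frac\ell\kappa,\frac{\ell^2}{\kappa^2}\Big\}\Big\rceil,\qquad A=2S\tau_0+\frac G\kappa\sqrt{\tau_0},\qquad C=\frac G\kappa\big(2+4\sqrt{2\Lambda}\big). \tag{7}$$

## 4 Main Theoretical Results

**The plan of the argument.** Lemma 1 and Assumption 1 give the drift condition. Identity (3) turns that condition into the hypothesis of Lemma 2. Iterating Lemma 2 bounds the error of each arm, and optimism converts this into a regret bound.

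### 4.1 The guarantee under exact Cauchy noise

The noise law enters only through the following identity.

**Lemma 1 (Mean of the score).** *If $\xi\sim\mathrm{Cauchy}(0,\gamma_\star)$ and $\Delta\in\mathbb R$, then*

$$\mathbb E\,\varphi(\Delta-\xi)=\frac{2\Delta}{\Delta^2+\Gamma^2}.$$

Proof in Appendix A.2.

The next lemma says that a bounded step with no outward drift raises the potential $\cosh\|\cdot\|$ no more than a fair step $\pm b$ on the line does.

**Lemma 2 (One step).** *Let $u\in\mathbb R^d$ be fixed, and let $w$ be a random vector with $\|w\|\le b$ and $\mathbb E\langle u,w\rangle\le0$. Then*

$$\mathbb E\cosh\|u+w\|\le\cosh\|u\|\,\cosh b .$$

**Proposition 1 (One-arm tail bound).** *Let $G,\kappa>0$ be arbitrary and let $\eta_\tau$ be as in (5). Let $(e_\tau)_{\tau\ge0}$ and $(g_\tau)_{\tau\ge1}$ be random vectors adapted to a filtration $(\mathcal F_\tau)$, with $e_0$ deterministic. Suppose that almost surely, for every $\tau\ge0$,*

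- *(a) $\|e_{\tau+1}\|\le\|e_\tau-\eta_\tau g_{\tau+1}\|$;*
- *(b) $\|g_{\tau+1}\|\le G$;*
- *(c) $\mathbb E[\langle e_\tau,g_{\tau+1}\rangle\mid\mathcal F_\tau]\ge\kappa\|e_\tau\|^2$.*

*Then for each $\tau\ge0$ and each $\Lambda>0$, with probability at least $1-2\exp(-\Lambda)$,*

$$\|e_\tau\|\le\frac{\tau_0\|e_0\|+(2G/\kappa)\sqrt{2\tau\Lambda}}{\tau+\tau_0}. \tag{8}$$

Both statements are proved in Appendix A.3.

**Theorem 1 (Location regret).** *Let Assumption 1 hold. Run Algorithm 1 with any $\tau_0\ge1$, $A\ge S\tau_0$ and $C\ge(2G/\kappa)\sqrt{2\Lambda}$. With probability at least $1-\delta$,*

$$R_{\rm loc}(T)\le 2LAK(1+\log T)+4LC\sqrt{KT}. \tag{9}$$

*In particular, under the source's choice (7), with probability at least $1-\delta$,*

$$\begin{aligned}R_{\rm loc}(T)\le{}&2L\Big(2S\tau_0+\frac{L}{\kappa\bar\gamma}\sqrt{\tau_0}\Big)K\big(1+\log(T+\tau_0)\big)\\&+\frac{8L^2}{\kappa\bar\gamma}\sqrt{KT}+\frac{16\sqrt2\,L^2}{\kappa\bar\gamma}\sqrt{KT\log(2KT/\delta)} .\end{aligned} \tag{10}$$

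Proof in Appendix A.4.

Inequality (10) is the full form of the source's main theorem. The smallest values of $A$ and $C$ that Theorem 1 allows are less than half of those in (7).

**Remark 1 (The initial error).** In (8) the initial error decays like $\tau_0/(\tau+\tau_0)$, as the radius (5) requires. A constant bound on $(\tau+\tau_0)\|e_\tau\|^2$ gives only the decay $\sqrt{\tau_0/(\tau+\tau_0)}$. This is the type of conclusion stated by Harvey et al. [2019] and, for the objective gap, by Chen et al. [2025].

The difference cannot be absorbed into $C$. Under (7) we have $S\sqrt{\tau_0}\ge(G/\kappa)\,B\bar\gamma/\Gamma^2$, and $B\bar\gamma/\Gamma^2$ is unbounded as $\bar\gamma=\gamma_\star\to0$. The moment generating function method can recover the faster decay by keeping the products of its contraction factors. Here that decay comes from the rescaling itself.

### 4.2 Beyond exact Cauchy noise

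Proposition 1 does not mention the noise law, so a change of model only requires checking (a)–(c) again. Both corollaries keep Assumption 1 and the conditions on $\tau_0,A,C$ in Theorem 1.

**Corollary 1 (Sign score).** *Suppose that, given the past and the current contexts, the noise is symmetric and its distribution function satisfies $F(u)\ge\frac12+p_0u$ on $[0,B]$, for a constant $p_0>0$. Replace $\varphi$ by $\psi(u)=2\cdot\mathbf 1\{u\ge0\}-1$, and take $G=L$ and $\kappa=2p_0\mu$. Then (9) holds with probability at least $1-\delta$.*

**Corollary 2 (Bounded deviations).** *Suppose that the noise is $\xi+\zeta$ with $|\zeta|\le\rho$. Suppose also that, given the past and the current contexts, $\xi$ is $\mathrm{Cauchy}(0,\gamma_\star)$ and independent of $\zeta$. Run Algorithm 1 with radii $\beta_\tau+\Phi$, where $\Phi\ge2\rho L/(\Gamma^2\kappa)$. Then, with probability at least $1-\delta$, (9) holds with the extra term $2L\Phi T$.*

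Proofs in Appendix B. These statements contain the source's Theorem 5 and the regret bound of its Proposition 7, respectively.

## 5 Limitations

We do not revisit the source's lower bounds, its scale adaptation, or its windowed and excitation-free results. Two features of its setting are inherited. Assumption 1 concerns the contexts at which an arm is pulled, so it restricts the policy and the environment jointly. The schedules also require knowledge of $\kappa$, or of a positive lower bound on it.

The proof uses bounded gradients and the Euclidean norm. Its union bound over local times puts $\log T$ in the radius, as in the source, whereas the longer time-uniform analyses cited above reach $\log\log T$.

## 6 AI use statement

An AI model developed the proofs and wrote the text. The proofs have not been formally verified.

## A Upper-Bound Proofs

### A.1 From confidence to regret

We first show that (9) holds on the event

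$$\mathcal E=\big\{\|z_{k,\tau}-\theta_k\|\le\beta_\tau\ \text{ for all }k\le K\text{ and }0\le\tau<T\big\}.$$

On $\mathcal E$, Cauchy–Schwarz and the choice of $k_t$ give, for every arm $k$,

$$y_{k,t}^\top\theta_k\le\mathrm{UCB}_{k,t}\le\mathrm{UCB}_{k_t,t}\le y_{k_t,t}^\top\theta_{k_t}+2L\beta_{n_{k_t}} .$$

Since $\tau_0\ge1$, the $j$-th pull of an arm costs at most $2L\beta_{j-1}\le2L(A/j+C/\sqrt j)$. An arm pulled $T_k\le T$ times therefore costs at most $2LA(1+\log T)+4LC\sqrt{T_k}$. Summing over the arms and using $\sum_k\sqrt{T_k}\le\sqrt{KT}$ gives (9). ∎

### A.2 Proof of Lemma 1

We have

$$\mathbb E\,\frac1{\Delta-\xi-i\bar\gamma}=\int_{\mathbb R}\frac{\gamma_\star\,ds}{\pi(s^2+\gamma_\star^2)(\Delta-s-i\bar\gamma)}=\frac1{\Delta-i\Gamma}$$

by the residue theorem: the integrand is $O(|s|^{-3})$, and its only pole in the upper half-plane is $s=i\gamma_\star$. Since $\varphi(u)=2\operatorname{Re}\frac1{u-i\bar\gamma}$ for real $u$, taking twice the real part proves the lemma. ∎

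### A.3 Proofs of Lemma 2 and Proposition 1

*Proof of Lemma 2.* The function $f(s)=\cosh\sqrt s=\sum_{j\ge0}s^j/(2j)!$ is increasing and convex on $[0,\infty)$. We have

$$\|u+w\|^2\le Z:=\|u\|^2+b^2+2\langle u,w\rangle .$$

The variable $Z$ lies in $[(\|u\|-b)^2,(\|u\|+b)^2]$, and its mean is at most the midpoint of this interval. On the interval, $f$ lies below its chord, which is affine and nondecreasing. Hence $\mathbb Ef(Z)$ is at most the value of the chord at the midpoint:

$$\mathbb E\cosh\|u+w\|\le\mathbb Ef(Z)\le\frac{\cosh(\|u\|-b)+\cosh(\|u\|+b)}2=\cosh\|u\|\,\cosh b .\qquad∎$$

*Proof of Proposition 1.* Put

$$U_\tau=(\tau+\tau_0)\,e_\tau,\qquad w_{\tau+1}=e_\tau-g_{\tau+1}/\kappa,\qquad b=2G/\kappa .$$

Then

$$\|U_{\tau+1}\|\le\|U_\tau+w_{\tau+1}\|,\qquad \mathbb E[\langle U_\tau,w_{\tau+1}\rangle\mid\mathcal F_\tau]\le0,\qquad \|w_{\tau+1}\|\le b .$$

The first inequality is (a) multiplied by $\tau+\tau_0+1$, and the second is (c). For the third, (b) and (c) give $\kappa\|e_\tau\|^2\le G\|e_\tau\|$, so both terms of $w_{\tau+1}$ have norm at most $G/\kappa$.

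Fix $\lambda>0$. At each step $j$, apply Lemma 2 conditionally on $\mathcal F_j$ to $\lambda U_j$ and $\lambda w_{j+1}$. This gives

$$\mathbb E\cosh(\lambda\|U_\tau\|)\le\cosh(\lambda\|U_0\|)\,(\cosh\lambda b)^\tau\le\exp\big(\lambda\|U_0\|+\tau\lambda^2b^2/2\big),$$

where we used $\cosh x\le\exp(x)$ and $\cosh x\le\exp(x^2/2)$ for $x\ge0$. Since $\exp(x)\le2\cosh x$, Markov's inequality yields

$$\mathbb P\big(\|U_\tau\|>\|U_0\|+s\big)\le2\exp\big(-\lambda s+\tau\lambda^2b^2/2\big).$$

For $\tau\ge1$, take $s=b\sqrt{2\tau\Lambda}$ and $\lambda=s/(\tau b^2)$. The right side is then $2\exp(-\Lambda)$, which proves (8). For $\tau=0$, (8) is an equality. ∎

### A.4 Proof of Theorem 1

Fix an arm, drop its index, and let $e_\tau=z_\tau-\theta$. Condition (a) holds because the projection in (6) is nonexpansive and fixes $\theta$. Condition (b) holds because $|\varphi|\le1/\bar\gamma$ and $\|x_{\tau+1}\|\le L$.

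For (c), let $\Delta=x_{\tau+1}^\top e_\tau$. Then $|\Delta|\le B$ and $\langle e_\tau,g_{\tau+1}\rangle=\Delta\,\varphi(\Delta-\xi_{\tau+1})$. By (4), Lemma 1 and Assumption 1,

$$\mathbb E[\langle e_\tau,g_{\tau+1}\rangle\mid\mathcal F_\tau]=\mathbb E\Big[\frac{2\Delta^2}{\Delta^2+\Gamma^2}\,\Big|\,\mathcal F_\tau\Big]\ge\frac{2\,\mathbb E[\Delta^2\mid\mathcal F_\tau]}{B^2+\Gamma^2}\ge\kappa\|e_\tau\|^2 . \tag{11}$$

So Proposition 1 applies. Since $\|e_0\|\le S$ and $\tau\le\tau+\tau_0$, the right side of (8) is at most $\beta_\tau$. Each of the $KT$ inequalities defining $\mathcal E$ therefore fails with probability at most $2\exp(-\Lambda)=\delta/(KT)$. Thus $\mathbb P(\mathcal E)\ge1-\delta$, and Appendix A.1 gives (9). Substituting (7) and $G=L/\bar\gamma$, and using $\log T\le\log(T+\tau_0)$, gives (10). ∎

**Remark 2 (Pulls that never occur).** One may instead end each stream at the last actual pull, and read (4) and Assumption 1 conditionally on the next pull taking place. Let $I_\tau$ indicate that pull $\tau$ takes place, with $I_0=1$. Apply Lemma 2 conditionally on $\mathcal F_\tau$ and $\{I_{\tau+1}=1\}$. Since $I_{\tau+1}\le I_\tau$,

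$$\mathbb E\big[I_{\tau+1}\cosh(\lambda\|U_{\tau+1}\|)\big]\le\cosh(\lambda b)\,\mathbb E\big[I_\tau\cosh(\lambda\|U_\tau\|)\big].$$

The rest of the proof is unchanged, with $\mathcal E$ restricted to the iterates that exist.

## B Proofs Beyond Exact Cauchy

We keep the notation of Appendix A.4. The noise hypotheses pass to local time just as in (4). For Corollary 1 this uses the fact that symmetry and the lower bound on $F$ are preserved under mixtures.

*Proof of Corollary 1.* Conditions (a) and (b) hold as before, now with $G=L$. The conditional mean of $\psi(\Delta-\xi)$ is $2F(\Delta)-1$, which is at least $2p_0\Delta$ for $0\le\Delta\le B$. For $-B\le\Delta<0$, symmetry and a left limit in the hypothesis give

$$1-2F(\Delta)=2\lim_{u\uparrow|\Delta|}F(u)-1\ge2p_0|\Delta| .$$

In both cases $\Delta(2F(\Delta)-1)\ge2p_0\Delta^2$. Assumption 1 then gives (c) with $\kappa=2p_0\mu$, and the proof ends as in Appendix A.4. ∎

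*Proof of Corollary 2.* The mean score $h(\Delta)=2\operatorname{Re}\frac1{\Delta-i\Gamma}$ of Lemma 1 satisfies $|h'|\le2/\Gamma^2$. Conditioning also on $\zeta$ replaces $h(\Delta)$ by $h(\Delta-\zeta)$. Since $|\Delta|\le L\|e_\tau\|$, the bound (11) becomes

$$\mathbb E[\langle e_\tau,g_{\tau+1}\rangle\mid\mathcal F_\tau]\ge\kappa\|e_\tau\|^2-\frac{2\rho L}{\Gamma^2}\|e_\tau\|\ge\kappa\|e_\tau\|\big(\|e_\tau\|-\Phi\big).$$

Define $\tilde e_\tau=(1-\Phi/\|e_\tau\|)\,e_\tau$ if $\|e_\tau\|>\Phi$, and $\tilde e_\tau=0$ otherwise. Then $\|\tilde e_\tau\|=(\|e_\tau\|-\Phi)_+$, and the last display gives (c) for $\tilde e_\tau$. Condition (b) is unchanged. Condition (a) for $\tilde e_\tau$ follows from

$$\|e_{\tau+1}\|\le\|e_\tau-\eta_\tau g_{\tau+1}\|\le\|\tilde e_\tau-\eta_\tau g_{\tau+1}\|+\Phi .$$

Apply Proposition 1 to $\tilde e_\tau$ and take the same union bound. With probability at least $1-\delta$, we get $\|z_{k,\tau}-\theta_k\|\le\beta_\tau+\Phi$ for all $k\le K$ and $\tau<T$. In Appendix A.1 the extra $\Phi$ adds at most $2L\Phi$ per round. ∎
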